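# Comparing Gaussian Mixtures up to Isometry with Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture Gromov-Wasserstein distance $MGW_2$ and the embedded Wasserstein distances $EW_2$ and $MEW_2$ of Salmona, Delon and Desolneux compare Gaussian mixture models (GMMs) up to isometry. We ask whether they can be estimated when the number $n$ of samples is much smaller than the dimension $d$, so that the mixtures cannot be fitted. We consider GMMs with at most $K$ components, means in the unit ball and covariances bounded by $\mathrm{Id}/d$, for large $d$. No separation, minimal weight or conditioning is assumed.

We prove three results. First, if $n=d^{1-\alpha}\le d/\log d$ and $2\le K\le d/n$, the minimax error for $MGW_2$ is of order $\alpha$, with universal constants. Second, deciding whether two mixtures are isometric or at a small constant $EW_2$ distance takes $\Omega(d)$ samples, already for two labelled, well-conditioned components. For fixed $K$ and fixed accuracy, $O(d)$ samples suffice. Third, for fixed $K$, we characterize the pseudometrics dominated by $MEW_2$ that can be estimated to every fixed accuracy from $d^{1-\Omega(1)}$ samples. They are exactly those that are asymptotically continuous for a hierarchy of Gromov-type distances built on traces of products of covariances. All the lower bounds follow from one total variation inequality for Gram matrices.

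## 1 Introduction

Optimal transport offers two main ways of comparing distributions up to isometry. One can compare their internal distances, as the Gromov-Wasserstein (GW) distance does (Mémoli, 2011). One can also search for the isometry that brings them closest in Wasserstein distance (Alvarez-Melis et al., 2019). For general distributions, estimation from samples suffers from the curse of dimensionality. See Zhang et al. (2024) and Kato and Wang (2026) for the rates in the GW case.

Gaussian mixtures give a tractable alternative. Chen et al. (2018) and Delon and Desolneux (2020) transport a mixture component by component. Salmona et al. (2023) made this construction invariant in both of the above ways, which gives $MGW_2$ and $MEW_2$ respectively. A partial version of the first distance is studied by Yachimura and Zou (2026).

These distances are evaluated by first fitting a GMM to each dataset. Salmona et al. identify this step as the likely bottleneck of their method, especially as the dimension grows. They also report that $MGW_2$ is easier to use than $MEW_2$. Yet an invariant distance depends only on the shape of a mixture, and the shape might be accessible long before the parameters are. We determine when this is so. The answer separates the two constructions, whatever algorithm is used.

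**Contributions of the paper.** We work with mixtures whose coordinates have bounded variance and bounded average squared mean, rescaled by $1/\sqrt d$ (Section 2.2).

- In Section 3 we find the minimax rate for $MGW_2$ when $n\le d/\log d$ and $2\le K\le d/n$. For fixed $K\geq 2$ and a small fixed accuracy $\varepsilon$, the sample complexity is $d^{1-\Theta(\varepsilon)}$.
- In Section 4 we show that, for fixed $K\ge2$ and small fixed accuracy, $EW_2$ and $MEW_2$ have sample complexity $\Theta(d)$. The lower bound already holds for testing isometry.
- In Section 5 we show that, for fixed $K$, comparison of internal quantities is the only way to save a power of $d$ among pseudometrics dominated by $MEW_2$.

The main text contains short sketches, and the appendix contains complete proofs.

## Notation

- $\|M\|$, $\|M\|_{\mathcal F}$ and $\|M\|_*$ are the operator, Frobenius and nuclear norms. The order $\preceq$ is the positive semi-definite order, and $\oplus$ is the block-diagonal sum.
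- For a $d\times d$ matrix, $\tau(M)=\mathrm{tr}(M)/d$ and $\|M\|_\tau=\|M\|_{\mathcal F}/\sqrt d$.
- For positive semi-definite $d\times d$ matrices, $F(A,B)=\tau\big((A^{1/2}BA^{1/2})^{1/2}\big)=\|A^{1/2}B^{1/2}\|_*/d$.
- A *word* of length $r$ in a tuple $(A_1,\dots,A_K)$ is a product $A_{k_1}\cdots A_{k_r}$.
- $\Pi(a,b)$ is the set of couplings of two probability vectors, and $\mathrm{TV}\in[0,1]$ is the total variation distance.
- The *label* of a sample is the index of the component that generated it.
- $c$ and $C$ are positive universal constants that may change from line to line.

## 2 Background: invariant distances between GMMs and their estimation

### 2.1 Distances between mixtures

Let $\mu=\sum_ka_k\mu_k$ and $\nu=\sum_lb_l\nu_l$ be GMMs on $\mathbb R^d$ and $\mathbb R^{d'}$, with $d\ge d'$. When $d=d'$, set
$$MW_2^2(\mu,\nu)=\min_{\omega\in\Pi(a,b)}\sum_{k,l}\omega_{kl}W_2^2(\mu_k,\nu_l).$$
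Salmona et al. (2023) define
$$MGW_2^2(\mu,\nu)=\min_{\omega\in\Pi(a,b)}\sum_{i,j,k,l}\big|W_2^2(\mu_i,\mu_k)-W_2^2(\nu_j,\nu_l)\big|^2\omega_{ij}\omega_{kl},$$
$$EW_2(\mu,\nu)=\inf_\phi W_2(\mu,\phi_\#\nu),\qquad MEW_2(\mu,\nu)=\inf_\phi MW_2(\mu,\phi_\#\nu),$$
where $\phi$ runs over the isometric maps $\mathbb R^{d'}\to\mathbb R^d$. All three are pseudometrics on GMMs of arbitrary dimensions.

The formula for $MGW_2$ makes sense for any two square cost matrices with weights. We then call it $GW_2$. It still satisfies the triangle inequality (Chowdhury and Mémoli, 2019).

### 2.2 The statistical model

Let $\mathcal G_{K,d}$ be the set of mixtures on $\mathbb R^d$ of the form
$$\mu=\sum_{k=1}^Ka_k\,\mathrm N(m_k,\Sigma_k/d),\qquad \|m_k\|\le1,\quad 0\preceq\Sigma_k\preceq \mathrm{Id}_d.$$
Weights may vanish, and components may be degenerate or arbitrarily close to each other. The normalization keeps distances of order one:
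$$W_2^2(\mu_k,\mu_l)=\|m_k-m_l\|^2+\tau(\Sigma_k)+\tau(\Sigma_l)-2F(\Sigma_k,\Sigma_l)\le 6. \tag{1}$$
By (1) and the triangle inequality for $W_2$, we have $MGW_2\le4\sqrt6\,MEW_2$ on $\bigsqcup_d\mathcal G_{K,d}$. Also $EW_2\le MEW_2$.

We observe $n$ independent unlabelled samples from each of $\mu$ and $\nu$. The minimax risk for a distance $D$ is
$$R(D;K,d,n)=\inf_{\widehat D}\ \sup_{\mu,\nu\in\mathcal G_{K,d}}\mathbb E\,|\widehat D-D(\mu,\nu)|.$$

### 2.3 Other related results

The closest earlier work is that of Kong and Valiant (2017). They estimate the spectrum of one covariance matrix from sublinearly many samples, using cyclic products of inner products to estimate $\mathrm{tr}(\Sigma^r)$. Our trace estimators are a variant of theirs. The additional difficulties here are the hidden labels, the unknown means and the non-commuting covariances.

Tiomoko and Couillet (2019) estimate $W_2$ between two centered Gaussians when $n$ is proportional to $d$. Couillet and Benaych-Georges (2016) study kernel clustering by covariance in the same regime. Boutin et al. (2021) show that a generic mixture with identity covariances is determined up to isometry by the law of the distance between two samples.

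The use of best polynomial approximation for both upper and lower bounds goes back to Lepski et al. (1999) and Cai and Low (2011). Total variation approximations of Gram matrices appear in Bubeck et al. (2016), Chételat and Wells (2019), and Eldan and Mikulincer (2020). These works compare a Wishart matrix with a Gaussian ensemble or with corrections of it. Proposition 3 below compares two arbitrary tuples of covariances whose traces agree to a given order.

## 3 Estimating the mixture Gromov-Wasserstein distance

**Theorem 1.** *There are universal constants $c,C,d_0$ with the following property. Let $d\ge d_0$, $1\le n\le d/\log d$ and $2\le K\le d/n$, and write $n=d^{1-\alpha}$. Then*
$$c\,\alpha\le R(MGW_2;K,d,n)\le C\,\alpha .$$

*Sketch of proof.* The only term of (1) that is hard to estimate is $F$. Replacing the square root by a polynomial of degree $N$ turns $F$ into a combination of traces of words, with an error of order $1/N$. The next two propositions show that $d^{1-\alpha}$ samples reveal these traces up to a length of order $1/\alpha$, and in the worst case no further. See Appendix B.3. ∎

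### 3.1 Traces from unlabelled samples

We do not try to recover the components. We use a few samples as *anchors*, and estimate the joint traces of the covariances that generated them.

**Proposition 2.** *Let $\mu\in\mathcal G_{K,d}$, let $\ell\geq1$, let $\max(K,\ell,C)\le t\le d^{1/200}$, and put $J=\lceil t^5\rceil$. There is a procedure that uses at most $d/t$ samples and outputs numbers $T(j_1,\dots,j_r)$ for $r\le\ell$ and $j_i\le J$. The samples include $J$ independent anchors $X_1,\dots,X_J$, with hidden labels $k_1,\dots,k_J$.*

*There are an event $\Omega$ of probability at least $1-C/t$ and random matrices $0\preceq\bar S_j\preceq\mathrm{Id}$ such that*
$$\|\bar S_j-\Sigma_{k_j}\|_\tau\le 9t^{-2}\ \text{ on }\Omega,\qquad \mathbb E\Big[\mathbf 1_\Omega\big|T(j_1,\dots,j_r)-\tau(\bar S_{j_1}\cdots\bar S_{j_r})\big|\Big]\le\frac{t^{15r}}{\sqrt d}.$$

*With $\lceil t^{26}d\rceil$ further samples, the procedure also outputs matrices $0\preceq\widehat S_j\preceq\mathrm{Id}$ with $\mathbb E\|\widehat S_j-\Sigma_{k_j}\|_\tau\le C/t$.*

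*Sketch of proof.* Projecting away the span of a first batch almost removes the means. The empirical characteristic function of a second batch then tells whether a new sample has nearly the same covariance as an anchor. Finally, we multiply independent empirical second-moment matrices of the accepted samples. See Appendix B.1. ∎

### 3.2 Mixtures with the same traces

Fix weights $a_k$ and Gaussian measures $\gamma_1,\dots,\gamma_K$ on $\mathbb R^{p_0}$, where $p_0\geq 0$. Let $d=p_0+p+q$. To a tuple $A=(A_1,\dots,A_K)$ of $p\times p$ covariance matrices we associate
$$\mu_A=\sum_ka_k\ \gamma_k\otimes\mathrm N\big(0,(A_k\oplus\mathrm{Id}_q)/d\big). \tag{2}$$
Let $U$ be a Haar-distributed orthogonal transformation of the last $p+q$ coordinates. Let $\mathbb P_A$ be the law of $n$ labelled samples from $U_\#\mu_A$, with the same unobserved $U$ for all samples.

**Proposition 3.** *Let $\ell\ge2$, $0<\eta<1$ and $\delta\ge0$. Let $A,A'$ be tuples with spectra in $[\eta,1]$. Suppose that corresponding words of length less than $2\ell$ in $(\mathrm{Id}-A_k)_k$ and $(\mathrm{Id}-A'_k)_k$ have traces differing by at most $\delta$. Suppose also that*
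$$q\ge8n,\qquad q\ge8p(1-\eta)^{2\ell},\qquad \xi:=\frac{pn}{\eta}\Big(\frac{144(n+\ell)}{q}\Big)^{\ell}+\ell n^{2\ell}\delta\le\frac14 .$$
*Then $\mathrm{TV}(\mathbb P_A,\mathbb P_{A'})\le\sqrt\xi$. If moreover $\mu_A,\mu_{A'}\in\mathcal G_{K,d}$, every pseudometric $D$ that vanishes on isometric pairs satisfies*
$$R(D;K,d,n)\ge \tfrac14 D(\mu_A,\mu_{A'}). \tag{3}$$

*Sketch of proof.* It suffices to compare the Gram matrices of the samples. The ratio of their Laplace transforms is a holomorphic function on the Siegel disc, whose low-order terms are governed by the traces. The identity block in (2) lets us bound the total variation by the distance from this ratio to $1$ in a Bergman space. We estimate that distance by log-concavity. See Appendix B.2. ∎

## 4 Estimating the embedded Wasserstein distance

Between single Gaussians, $EW_2$ depends only on the two spectra (Salmona et al., 2023), so the method of Kong and Valiant applies. With two components, no sublinear method exists.

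**Theorem 4.**

*(i) There is a universal $c>0$ such that, for all large $d$, there are $\mu,\mu'\in\mathcal G_{2,d}$ and a random orthogonal matrix $U$ with the following properties.*

- *Both mixtures have weights $1/2$, means $\pm e_1$, and $\frac12\mathrm{Id}\preceq\Sigma_k\preceq\mathrm{Id}$.*
- *$MEW_2(\mu,\mu')\ge EW_2(\mu,\mu')\ge c$.*
- *The laws of $\lfloor cd\rfloor$ labelled samples from $U_\#\mu$ and from $U_\#\mu'$ are at total variation distance $o(1)$.*

*Hence, for $K\geq2$ and $n\le cd$, every test of $EW_2=0$ against $EW_2\ge c$ on $\mathcal G_{K,d}$ has worst-case error probabilities summing to at least $1-o(1)$. The risks of $EW_2$ and $MEW_2$ are at least $c/4$.*

*(ii) For every $K$ and $\varepsilon>0$, there is an integer $C_{K,\varepsilon}$ such that both risks are at most $\varepsilon$ when $n=C_{K,\varepsilon}\,d$ and $d$ is large.*

*Sketch of proof.* There are exponentially many pairs of covariance matrices, on the scale $d^2$, that remain far apart after any simultaneous rotation. At the precision required by Proposition 3, their traces of length up to about $\log_2d$ take only $\exp(O(d\log^2d))$ values. Two distant pairs therefore share these traces. See Appendix B.4. ∎

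The lower bound applies to any distance that vanishes on isometric pairs and stays bounded below, independently of $d$, when $EW_2\ge c$. It also shows that Theorem 1 estimates $MGW_2$ in a regime where the mixtures cannot be recovered, even up to isometry.

The fact that joint traces do not approximately determine a tuple of matrices up to conjugation is familiar in free probability (Voiculescu, 1994; Jung, 2007). Our counting argument is in that spirit.

## 5 Distances that can be estimated from sublinear samples

The two theorems above reflect a general criterion. To state it, we extend the Gromov construction from pairs of components to tuples.

**Definition 5.** Let $\ell\ge2$, and let $\mu,\mu'\in\mathcal G_{K,d}$ have parameters $(a_k,m_k,\Sigma_k)$ and $(a'_l,m'_l,\Sigma'_l)$. Set
$$\Delta_\ell(\mu,\mu')=\min_{\omega\in\Pi(a,a')}\mathbb E\Big[\big|\|m_{k_1}-m_{k_2}\|^2-\|m'_{l_1}-m'_{l_2}\|^2\big|+\sum_{r=1}^\ell\big|\tau(\Sigma_{k_1}\cdots\Sigma_{k_r})-\tau(\Sigma'_{l_1}\cdots\Sigma'_{l_r})\big|\Big],$$
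where the pairs $(k_i,l_i)$ are independent with law $\omega$.

The same formula compares any two finite weighted sets carrying arrays of these orders. By gluing couplings, it satisfies the triangle inequality.

**Theorem 6.** *Fix $K$. Let $D$ be a pseudometric on $\bigsqcup_d\mathcal G_{K,d}$ such that $D\le L\cdot MEW_2$ for some constant $L$. The following are equivalent.*

*(i) For every $\varepsilon>0$ there is $\alpha\in(0,1)$ such that $\limsup_{d\to\infty}R(D;K,d,\lfloor d^{1-\alpha}\rfloor)\le\varepsilon$.*

*(ii) $D(\mu_i,\mu'_i)\to0$ whenever $\mu_i,\mu_i'\in\mathcal G_{K,d_i}$, $d_i\to\infty$, and $\Delta_\ell(\mu_i,\mu'_i)\to0$ for every $\ell$.*

*Sketch of proof.* Proposition 2 recovers a mixture in the distance $\Delta_\ell$, so (ii) implies (i). Conversely, mixtures with asymptotically equal traces can be given exactly equal traces by adding a small proportion of dimensions. Proposition 3 then applies. See Appendix B.5. ∎

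The obstruction in Theorem 4 disappears for commuting covariances, such as diagonal ones.

**Corollary 7.** *Fix $K$, and restrict the risk to mixtures whose own covariances commute with one another. Then $EW_2$ and $MEW_2$ satisfy property (i) of Theorem 6. The eigenbases need not be known or shared by the two mixtures.*

## 6 Conclusion and perspectives

On $\mathcal G_{K,d}$ with fixed $K\ge2$, the two invariant versions of the mixture Wasserstein distance have different statistical costs. At a small fixed accuracy $\varepsilon$, $MGW_2$ needs $d^{1-\Theta(\varepsilon)}$ samples, while $MEW_2$ needs $\Theta(d)$. Theorem 6 explains the difference. At constant accuracy, a polynomially sublinear sample reveals the weights, the distances between means and the joint traces of the covariances, and in the worst case nothing more about the shape.

**Perspectives for future work.** Theorem 1 does not give the sharp rate for $n>d/\log d$. Its lower bound uses nearly singular covariances, so well-conditioned classes should have a better rate. We have not optimized the dependence on $K$ and $\varepsilon$ in Theorem 4(ii).

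Our results concern sample size. The estimator of Theorem 1 is explicit but ends with a non-convex discrete GW problem, and we make no claim about the running time of the other estimators.

## References

- Alvarez-Melis, D., Jegelka, S., and Jaakkola, T. (2019). Towards optimal transport with global invariances. *AISTATS*.
- Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*, 37.
- Boutin, M., King, K., and Walther, U. (2021). The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples. arXiv:2111.10834.
- Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22.
- Bubeck, S., Ding, J., Eldan, R., and Rácz, M. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures Algorithms*, 49.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39.
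- Chen, Y., Georgiou, T., and Tannenbaum, A. (2018). Optimal transport for Gaussian mixture models. *IEEE Access*, 7.
- Chételat, D. and Wells, M. (2019). The middle-scale asymptotics of Wishart matrices. *Ann. Statist.*, 47.
- Chowdhury, S. and Mémoli, F. (2019). The Gromov–Wasserstein distance between networks and stable network invariants. *Inf. Inference*, 8.
- Couillet, R. and Benaych-Georges, F. (2016). Kernel spectral clustering of large dimensional data. *Electron. J. Stat.*, 10.
- Delon, J. and Desolneux, A. (2020). A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.*, 13.
- Eldan, R. and Mikulincer, D. (2020). Information and dimensionality of anisotropic random geometric graphs. In *Geometric Aspects of Functional Analysis*. Springer.
- Faraut, J. and Korányi, A. (1990). Function spaces and reproducing kernels on bounded symmetric domains. *J. Funct. Anal.*, 88.
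- Jung, K. (2007). Amenability, tubularity, and embeddings into $\mathcal R^\omega$. *Math. Ann.*, 338.
- Kato, K. and Wang, B. (2026). Minimax rates for estimating optimal transport distances with vanishing separation. arXiv:2611.37713.
- Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.*, 45.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 113.
- Lovász, L. (2012). *Large Networks and Graph Limits*. AMS.
- Mémoli, F. (2011). Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 11.
- Powers, R. and Størmer, E. (1970). Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 16.
- Salmona, A., Delon, J., and Desolneux, A. (2023). Gromov-Wasserstein-like distances in the Gaussian mixture models space. arXiv:2310.11256.
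- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6.
- Tiomoko, M. and Couillet, R. (2019). Random matrix-improved estimation of the Wasserstein distance between two centered Gaussian distributions. *EUSIPCO*.
- Voiculescu, D. (1994). The analogues of entropy and of Fisher's information measure in free probability theory, II. *Invent. Math.*, 118.
- Yachimura, T. and Zou, X. (2026). Entropic partial optimal transport and partial Gromov–Wasserstein distance between Gaussian mixtures. arXiv:2608.09265.
- Zhang, Z., Goldfeld, Z., Mroueh, Y., and Sriperumbudur, B. (2024). Gromov–Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*, 52.

## Organization of the supplementary

Appendix A contains four auxiliary lemmas. Appendix B proves the two propositions and then the theorems.

## A Technical lemmas

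We use the inequality $\|A^{1/2}-B^{1/2}\|_{\mathcal F}^2\le\|A-B\|_*$ for positive semi-definite matrices (Powers and Størmer, 1970).

### A.1 Continuity in the covariances

**Lemma A1.** *If $0\preceq A,B,M\preceq\mathrm{Id}_d$, then $|F(A,M)-F(B,M)|\le\|A-B\|_\tau^{1/2}$ and*
$$\tfrac12\|A-B\|_\tau\le W_2\big(\mathrm N(0,A/d),\mathrm N(0,B/d)\big)\le\|A-B\|_\tau^{1/2}.$$

*Proof.* The distance equals $\min_O\|A^{1/2}-B^{1/2}O\|_\tau$ over orthogonal $O$. Both this distance and $|F(A,M)-F(B,M)|$ are at most $\|A^{1/2}-B^{1/2}\|_\tau$, which is at most $\|A-B\|_\tau^{1/2}$. For the lower bound, put $P=A^{1/2}$ and $Q=B^{1/2}O$, and write $A-B=(P-Q)P^T+Q(P-Q)^T$. ∎

### A.2 Comparison of $EW_2$ and $MEW_2$

**Lemma A2.** *On $\mathcal G_{K,d}$, we have $MEW_2\le EW_2+\sqrt{8\log K/d}$.*

*Proof.* Let $\mu,\nu$ have at most $K$ components, with covariances bounded by $\mathrm{Id}/d$. Take an optimal coupling $(X,Y)$. Draw a label $k$ from its posterior law given $X$, and a label $l$ from its posterior law given $Y$. Let $\omega$ be the law of $(k,l)$, and let $\mu_{kl},\nu_{kl}$ be the conditional laws of $X,Y$.

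We have $\mu_{kl}\le(a_k/\omega_{kl})\mu_k$. Talagrand's inequality (1996) states that $W_2^2(\rho,\mu_k)\le(2/d)\mathrm{KL}(\rho\,|\,\mu_k)$ for every $\rho$. Therefore
$$\sum\omega_{kl}W_2^2(\mu_{kl},\mu_k)\le\frac2d\sum\omega_{kl}\log\frac{a_k}{\omega_{kl}}\le\frac{2\log K}d .$$
The same holds for $\nu$, and $\sum\omega_{kl}W_2^2(\mu_{kl},\nu_{kl})\le W_2^2(\mu,\nu)$. Minkowski's inequality gives $MW_2\le W_2+\sqrt{8\log K/d}$. Now take the infimum over isometries. ∎

### A.3 Aligning the means

**Lemma A3.** *Let $\mu=\sum a_k\mathrm N(m_k,\Gamma_k)$ and $\mu'=\sum a'_l\mathrm N(m'_l,\Gamma'_l)$ be mixtures on the same space. Suppose they have at most $K$ components, means in the unit ball, and $\Gamma_l'\preceq\sigma^2\mathrm{Id}$. For $\omega\in\Pi(a,a')$, put $e=\mathbb E_{\omega\otimes\omega}\big|\|m_{k_1}-m_{k_2}\|^2-\|m'_{l_1}-m'_{l_2}\|^2\big|$. Then*
$$MEW_2(\mu,\mu')\le(2Ke)^{1/4}+\Big(\sum\omega_{kl}W_2^2\big(\mathrm N(0,\Gamma_k),\mathrm N(0,\Gamma'_l)\big)\Big)^{1/2}+\sigma\sqrt{8K}.$$

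*Proof.* Let $E$ be the span of all the means, so $\dim E\le2K$. Let $\bar m,\bar m'$ be the means of the two mixtures. Let $M$ and $M'$ have rows $\sqrt{\omega_{kl}}(m_k-\bar m)$ and $\sqrt{\omega_{kl}}(m'_l-\bar m')$, indexed by the pairs $(k,l)$. Put $G=MM^T$ and $G'=M'M'^T$. Minimizing over orthogonal maps $O$ of $E$,
$$\min_O\|M-M'O^T\|_{\mathcal F}^2=\mathrm{tr}\,G+\mathrm{tr}\,G'-2\|G^{1/2}G'^{1/2}\|_*\le\|G^{1/2}-G'^{1/2}\|_{\mathcal F}^2\le\sqrt{2K}\,\|G-G'\|_{\mathcal F}.$$
A centered Gram matrix is $-\frac12$ times the doubly centered matrix of squared distances. Squared distances lie in $[0,4]$, so $\|G-G'\|_{\mathcal F}\le\frac12\sqrt{4e}$.

Extend the optimal $O$ by the identity on $E^\perp$, and use the isometry $x\mapsto O(x-\bar m')+\bar m$. Applying $O$ moves $\mathrm N(0,\Gamma'_l)$ by at most $\sigma\|O-\mathrm{Id}\|_{\mathcal F}\le\sigma\sqrt{8K}$ in $W_2$. The triangle inequality concludes. ∎

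### A.4 Correcting traces

**Lemma A4.**

*(a) Fix $K$, $\ell$ and $\eta\in(0,1)$. For a $K$-tuple $A$ of symmetric matrices, let $\Lambda(A)$ be the vector of traces of its words of length $1,\dots,2\ell-1$. For any two tuples $A,A'$ of equal size, there are tuples $B,B'$ of equal size, with spectra in $(\eta,1)$, such that $\Lambda(A\oplus B)=\Lambda(A'\oplus B')$. Their size is at most $C_{K,\ell,\eta}(1+\|\Lambda(A)-\Lambda(A')\|)$.*

*(b) Let $s_1,\dots,s_N$ be the first $N$ power sums of the roots of the degree $N$ Chebyshev polynomial of $[0,1]$. If $v\in\mathbb R^N$ and $\|v\|_1\le8^{-N}/2$, there are $N$ points of $[0,1]$ with power sums $s_j+v_j$ for $j\le N$.*

*Proof.* (a) Let $V$ be the span of all differences $\Lambda(A)-\Lambda(A')$ between tuples of equal size. In each size, $\Lambda$ is polynomial. Hence $V$ is also spanned by the images of the differential of $\Lambda$ at tuples with spectra in $(\eta,1)$.

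Finitely many such tuples suffice. Let $B_0$ be their direct sum. Then $\Lambda-\Lambda(B_0)$ is a submersion into $V$ at $B_0$. Its values on tuples with spectra in $(\eta,1)$ therefore contain a ball of some radius $r>0$ in $V$.

Put $v=\Lambda(A)-\Lambda(A')$ and $h=1+\lceil\|v\|/r\rceil$. Choose $B_1$ with $\Lambda(B_1)=\Lambda(B_0)+v/h$. Take $h$ copies of $B_0$ for $B$, and $h$ copies of $B_1$ for $B'$.

(b) Let $P$ be the monic Chebyshev polynomial. It alternates between $\pm2\cdot4^{-N}$ at $N+1$ points of $[0,1]$, and its coefficients have $\ell^1$ norm at most $2^N$. Let $P_v$ be the polynomial part of
$$P(x)\exp\Big(-\sum_{j\le N}v_jx^{-j}/j\Big).$$
By Newton's identities, its roots have the required power sums. On $[0,1]$ we have $|P_v-P|\le2^N(e^{\|v\|_1}-1)\le4^{-N}$. So $P_v$ changes sign $N$ times there. ∎

## B Proofs of the theoretical results

### B.1 Proof of Proposition 2

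In this proof, all samples are multiplied by $\sqrt d$, and all batches are disjoint. Put $n_0=\lfloor d/t^4\rfloor$. Expanding around the mean shows that, for $y\sim\mathrm N(r,S)$ with $S\preceq2\,\mathrm{Id}$ and any matrix $B$,
$$\mathbb E\big(y^TBy-\mathrm{tr}(BS)\big)^2\le C(1+\|r\|^2)^2\|B\|_{\mathcal F}^2. \tag{4}$$

**Step 1: removing the means.** Let $Q$ be the orthogonal projection onto the orthogonal complement of a first batch of $n_0$ samples. Put $r_k=\sqrt d\,Qm_k$ and $S_k=Q\Sigma_kQ$. The matrix $S_k-\Sigma_k$ has rank at most $2n_0$ and norm at most $1$, so $\|S_k-\Sigma_k\|_\tau\le2t^{-2}$.

Let $N_k$ be the number of samples with label $k$ in this batch. If $N_k\ge1$, then $Q$ annihilates their average, so $\mathbb E[\|r_k\|^2\mid N_k]\le d/N_k$. In every case $\|r_k\|^2\le d$. Thus
$$a_k\,\mathbb E\|r_k\|^2\le2d\,a_k\,\mathbb E\frac1{N_k+1}\le\frac{2d}{n_0+1}\le2t^4 .$$
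With probability at least $1-2/t$, we therefore have
$$\sum_ka_k\|r_k\|^2\le t^6. \tag{5}$$
With probability at least $1-JKt^{-7}\ge1-2/t$, every anchor satisfies $a_{k_j}\ge t^{-7}$.

We condition on the first batch and on the anchor labels, and assume both events. All further samples are projected by $Q$, so that component $k$ has law $\mathrm N(r_k,S_k)$. Call $k$ *visible* if $a_k\ge t^{-12}$. In that case $\|r_k\|^2\le t^{18}$.

**Step 2: recognizing the covariance of a sample.** We compare two samples through their interaction with a third batch, as one does with the similarity distance of graph limit theory (Lovász, 2012). From projected samples $z_1,\dots,z_{n_0}$, form
$$\varphi(v)=\frac1{n_0}\sum_i\cos\big(\langle v,z_i\rangle/\sqrt d\big).$$
Its expectation is $\sum_ia_i\cos(\langle v,r_i\rangle/\sqrt d)\,e^{-v^TS_iv/(2d)}$.

Let $V\sim\mathrm N(r,S)$ be independent of this batch, with $\|r\|^2\le4t^{18}$ and $S\preceq2\,\mathrm{Id}$. By (4) and (5),
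$$\mathbb E\Big|\varphi(V)-\sum_ia_ie^{-\tau(SS_i)/2}\Big|\le\frac1{\sqrt{n_0}}+\sum_i\frac{a_i}{2d}\Big(\mathbb E\langle V,r_i\rangle^2+\mathbb E|V^TS_iV-\mathrm{tr}(SS_i)|\Big)\le\frac{Ct^{24}}{\sqrt d}.$$
Define
$$g(u,y)=\varphi(\sqrt2u)+\varphi(\sqrt2y)-2\varphi(u+y),\qquad g_{kl}=\sum_ia_i\big(e^{-\tau(S_kS_i)/2}-e^{-\tau(S_lS_i)/2}\big)^2.$$
For independent projected samples $u,y$ with visible labels $k,l$, we obtain $\mathbb E|g(u,y)-g_{kl}|\le Ct^{24}/\sqrt d$.

On $[0,1]$ we have $|e^{-x/2}-e^{-x'/2}|\ge|x-x'|/4$. Keeping only the terms $i=k,l$ gives, for visible $k,l$,
$$g_{kl}\ge t^{-12}\|S_k-S_l\|_\tau^4/32. \tag{6}$$

Let $u_j$ be the projected anchors, and put $\mathcal A_j=\{y:g(u_j,y)\le t^{-20}\}$. Let $\epsilon_{jl}$ be the probability, over $y\sim\mathrm N(r_l,S_l)$ alone, that $|g(u_j,y)-g_{k_jl}|>t^{-20}$. Apply Markov's inequality twice and take a union bound. We find that $\epsilon_{jl}\le t^{-11}$ for all $j$ and all visible $l$, except with probability $Ct^{61}/\sqrt d\le C/t$. Condition on everything drawn so far, and assume this event too.

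Let $Y$ be a new projected sample. Since $g_{kk}=0$, we have $\mathbb P(Y\in\mathcal A_j)\ge t^{-7}/2$. Labels $l$ that are invisible, or that satisfy $g_{k_jl}>2t^{-20}$, contribute at most $2t^{-11}$ to this probability. By (6), all other labels satisfy $\|S_l-S_{k_j}\|_\tau\le3t^{-2}$. Hence the matrix
$$\bar S_j=\sum_l\mathbb P(\text{label}=l\mid Y\in\mathcal A_j)\,S_l$$
satisfies $\|\bar S_j-\Sigma_{k_j}\|_\tau\le3t^{-2}+4t^{-4}+2t^{-2}\le9t^{-2}$.

**Step 3: moments of the accepted samples.** Write $\mathbb E_j$ for expectation given $Y\in\mathcal A_j$, and let $M_j=\mathbb E_jYY^T$. The conditional law of the labelled sample has density at most $2t^7$ with respect to its original law. Moreover, $\sum_la_l(1+\|r_l\|^2)\le2t^6$ and $\|r_l\|^2\le d$. It follows that
$$\|M_j-\bar S_j\|_{\mathcal F}\le Ct^{13},\qquad\mathbb E_j(Y^TBY)^2\le Ct^{13}d\,\|B\|^2_{\mathcal F},\qquad\big\|\mathbb E_j\|Y\|^2YY^T\big\|\le Ct^{13}d. \tag{7}$$
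For the first bound, test against $B$ and use the square root of (4). For the second, use (4) and $\mathrm{tr}(BS_l)^2\le d\|B\|_{\mathcal F}^2$. For the third, Cauchy–Schwarz gives $\mathbb E\|y\|^2\langle y,v\rangle^2\le Cd(1+\|r_l\|^2)$ for component $l$ and any unit vector $v$.

**Step 4: the estimators.** Take $\ell$ new batches of size $\lfloor d/t^3\rfloor$, and put $s=\lfloor d/t^{11}\rfloor$. The total number of samples used is at most $d/t$.

View each batch as the beginning of its own infinite independent sequence. Let $S_j^{(i)}$ be the average of $YY^T$ over the first $s$ terms of sequence $i$ that fall in $\mathcal A_j$. The number of accepted terms in a batch is binomial, with mean at least $d/(4t^{10})\ge2s$. By Chebyshev's inequality, the batches contain all the required terms except with probability $1/t$.

Let $\Omega$ be the intersection of this event with the earlier ones. When the batches suffice, output
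$$T(j_1,\dots,j_r)=\tau\big(S^{(1)}_{j_1}\cdots S^{(r)}_{j_r}\big),$$
and otherwise output $0$.

By (7), and since $t\geq C$, each $S=S_j^{(i)}$ satisfies
$$\mathbb ES=M_j,\qquad\mathrm{Var}\,\mathrm{tr}(SB)\le t^{28}\|B\|_{\mathcal F}^2,\qquad\|\mathbb ES^2\|\le t^{28}.$$
Also, $\|M_j\|$ and $\|M_j-\bar S_j\|_{\mathcal F}$ are at most $t^{14}$.

In the trace, replace the factors $S$ by their means one at a time, and then replace the means by the matrices $\bar S_j$ one at a time. Each of the $2r$ changes has the form $\mathrm{tr}((S-M_j)B)$ or $\mathrm{tr}((M_j-\bar S_j)B)$. Here $B$ is a product of the other $r-1$ factors, and is independent of the factor being replaced. Independence gives $\mathbb E\|B\|_{\mathcal F}^2\le t^{28(r-1)}d$. So each change has expected absolute value at most $t^{14r}\sqrt d$. Dividing by $d$ and using $2r\le t^r$ proves the trace estimate.

For the last assertion, use the additional batch with $s=\lceil t^{18}d\rceil$. Again it contains enough accepted samples except with probability $1/t$. By (7),
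$$\mathbb E\|S-M_j\|_\tau^2\le Ct^{13}d/s\le Ct^{-5},\qquad \|M_j-\bar S_j\|_\tau\le t^{14}/\sqrt d.$$
Let $\widehat S_j$ be the Frobenius projection of $S$ onto $\{0\preceq S\preceq\mathrm{Id}\}$, or $0$ if the batch does not suffice. The projection does not increase the error, and the exceptional events contribute at most $C/t$. ∎

**Two further estimates.** Return to the original scale. Let $\hat a$ be the empirical law of the anchor labels. For $j\ne j'$, variance computations give
$$\mathbb E\|\hat a-a\|_1\le\sqrt{K/J}\le t^{-2},\qquad \mathbb E\Big|\|X_j-X_{j'}\|^2-\|m_{k_j}-m_{k_{j'}}\|^2-\tau(\Sigma_{k_j})-\tau(\Sigma_{k_{j'}})\Big|\le\frac C{\sqrt d}. \tag{8}$$
Let $\hat e_{jj'}$ be $\|X_j-X_{j'}\|^2-T(j)-T(j')$, clipped to $[0,4]$, with $\hat e_{jj}=0$. Then
$$\mathbb E\big|\hat e_{jj'}-\|m_{k_j}-m_{k_{j'}}\|^2\big|\le C/t. \tag{9}$$

### B.2 Proof of Proposition 3

We use the following classical fact (Faraut and Korányi, 1990). Let $\mathbb D$ be the Siegel disc, that is, the set of complex symmetric $n\times n$ matrices $Z$ with $\|Z\|<1$. For $s>n$, let $\lambda$ be the probability measure on $\mathbb D$ with density proportional to $\det(\mathrm{Id}-Z\bar Z)^{s-n-1}$. Then the holomorphic functions in $L^2(\lambda)$ form a Hilbert space $\mathcal H$ with reproducing kernel $\det(\mathrm{Id}-Z\bar Z')^{-s}$.

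We take $s=q/2$, and put $b=s-n-1\ge q/4$.

**Step 1: Gram matrices.** Condition on the labels $k_1,\dots,k_n$. The first $p_0$ coordinates are then independent of the others, with the same law in both models. The law of the randomly rotated remaining coordinates is determined by the law of their Gram matrix, through the same Markov kernel in both models.

After scaling, it thus suffices to compare $G+W$ and $G'+W$. Here $G$ is the Gram matrix of independent vectors with laws $\mathrm N(0,A_{k_i})$, and $G'$ is defined likewise. The matrix $W$ is the Gram matrix of $n$ further independent standard Gaussian vectors in $\mathbb R^q$.

Put $E_k=\mathrm{Id}-A_k$ and $\mathbf E=\bigoplus_iE_{k_i}$. For a real $n\times n$ matrix $\Theta\succeq0$, let $Z=\Theta(\mathrm{Id}+\Theta)^{-1}$ and $\mathbf Z=Z\otimes\mathrm{Id}_p$. Gaussian integration gives
$$\mathbb Ee^{-\mathrm{tr}(\Theta G)/2}=\det(\mathrm{Id}+\Theta)^{-p/2}\det(\mathrm{Id}-\mathbf E\mathbf Z)^{-1/2}.$$
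Therefore
$$\frac{\mathbb Ee^{-\mathrm{tr}(\Theta G')/2}}{\mathbb Ee^{-\mathrm{tr}(\Theta G)/2}}=e^{h(Z)},\qquad h(Z)=\sum_{j\ge1}\frac{\mathrm{tr}\big((\mathbf E'\mathbf Z)^j\big)-\mathrm{tr}\big((\mathbf E\mathbf Z)^j\big)}{2j}. \tag{10}$$
The function $h$ is holomorphic on $\mathbb D$, and
$$\mathrm{tr}\big((\mathbf E\mathbf Z)^j\big)=\sum_{i_1,\dots,i_j}Z_{i_1i_2}\cdots Z_{i_ji_1}\,\mathrm{tr}(E_{k_{i_1}}\cdots E_{k_{i_j}}).$$
So the terms with $j<2\ell$ contribute at most $\beta:=\ell n^{2\ell}\delta$ to $|h|$.

Let $\|\cdot\|_j$ be the Schatten norms and put $\rho=1-\eta$. Hölder's inequality gives $|\mathrm{tr}((\mathbf E\mathbf Z)^j)|\le p\rho^j\|Z\|_j^j$. Grouping the terms $j=2i$ and $j=2i+1$, we get
$$|h|\le\beta+\Psi,\qquad\Psi(Z)=p\sum_{i\ge\ell}\frac{\rho^{2i}}i\|Z\|_{2i}^{2i}\le\frac{pn}\eta\|Z\|^{2\ell}. \tag{11}$$

**Step 2: the Bergman norm.** The measure $e^{2\Psi}\lambda$ has density proportional to $e^{-V}$ on $\mathbb D$, where
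$$V(Z)=\sum_{i\ge1}\frac{b-2p\rho^{2i}\mathbf 1_{i\ge\ell}}i\,\|Z\|_{2i}^{2i}.$$
All coefficients are non-negative because $q\ge8p\rho^{2\ell}$. The first one equals $b$ because $\ell\ge2$. So this measure is finite and even, and $V-b\|Z\|_{\mathcal F}^2$ is convex on the convex set $\mathbb D$. Let $\lambda_1$ be its normalization.

By the Brascamp–Lieb variance inequality (1976), a real linear form of norm at most $1$ has variance at most $1/(2b)$ under any density with this convexity property. This applies to $\lambda_1$ and to all its exponential tilts by linear forms. Such a form is centered under $\lambda_1$, so it exceeds $x$ with probability at most $e^{-bx^2}$.

Apply this to the forms $\mathrm{Re}(u^TZv)$, with $u,v$ in a $\frac14$-net of the unit sphere of $\mathbb C^n$. We obtain
$$\lambda_1(\|Z\|>x)\le9^{4n}e^{-bx^2/4}.$$
Thus $b\|Z\|^2/4$ is stochastically dominated by $9n$ plus a standard exponential variable, and
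$$\int\|Z\|^{2\ell}\,\mathrm d\lambda_1\le\Big(\frac{4(9n+\ell)}b\Big)^\ell\le\Big(\frac{144(n+\ell)}q\Big)^\ell .$$
Jensen's inequality gives
$$\int e^{2\Psi}\mathrm d\lambda=\Big(\int e^{-2\Psi}\mathrm d\lambda_1\Big)^{-1}\le\exp\Big(2\int\Psi\,\mathrm d\lambda_1\Big).$$
Since $|e^h-1|^2\le e^{2|h|}-1$, the bound (11) shows that $e^h-1\in\mathcal H$ and
$$\|e^h-1\|_{\mathcal H}^2\le e^{2\xi}-1\le4\xi. \tag{12}$$

**Step 3: total variation.** For real $Z$ as in Step 1, define
$$\psi_Z(W)=\det(\mathrm{Id}+\Theta)^{q/2}e^{-\mathrm{tr}(\Theta W)/2}.$$
The identity $(\mathrm{Id}+\Theta)(\mathrm{Id}-ZZ')(\mathrm{Id}+\Theta')=\mathrm{Id}+\Theta+\Theta'$ gives
$$\mathbb E\,\psi_Z(W)\psi_{Z'}(W)=\det(\mathrm{Id}-ZZ')^{-q/2}.$$
This is the reproducing kernel of $\mathcal H$. Sending the kernel function at $Z$ to $\psi_Z$ therefore defines an isometry from a closed subspace of $\mathcal H$ into $L^2(\mathrm{Law}(W))$.

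Project $e^h-1$ onto this subspace, apply the isometry and take the real part. By (12), the resulting function $f$ satisfies $\mathbb Ef(W)^2\le4\xi$. For every $\Theta\succeq0$, it also satisfies
$$\mathbb E\big[f(W)e^{-\mathrm{tr}(\Theta W)/2}\big]=\big(e^{h(Z)}-1\big)\,\mathbb Ee^{-\mathrm{tr}(\Theta W)/2}.$$
By (10) and uniqueness of Laplace transforms,
$$\mathrm{Law}(G'+W)-\mathrm{Law}(G+W)=\mathrm{Law}(G)*\big(f\cdot\mathrm{Law}(W)\big).$$
The total variation distance is thus at most $\frac12\mathbb E|f(W)|\le\sqrt\xi$. Averaging over the labels proves the first assertion.

For (3), compare the pairs $(\mu_A,U_\#\mu_A)$ and $(\mu_A,U_\#\mu_{A'})$. The values of $D$ are $0$ and $D(\mu_A,\mu_{A'})$. The two laws of the data are at total variation distance at most $1/2$. The average of the two risks is therefore at least $D(\mu_A,\mu_{A'})/4$. ∎

### B.3 Proof of Theorem 1

Let $\mathcal E_N$ be the error of best uniform approximation of $\sqrt x$ on $[0,1]$ by polynomials of degree at most $N$. Bernstein (1914) proved that $c/N\le\mathcal E_N\le C/N$. Note that $\log\log d/\log d\le\alpha\le1$.

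**Upper bound.** Since $MGW_2\le6$, we may assume $\alpha\le1/200$. Put $t=d/n=d^\alpha$ and $N=\lfloor1/(200\alpha)\rfloor$. For large $d$, Proposition 2 applies with $\ell=2N\le\log d\le t$, and $1/t\le\alpha$.

Let $P(x)=\sum_{r\le N}c_rx^r$ attain $\mathcal E_N$. It is bounded by $2$ on $[0,1]$, so its Chebyshev expansion gives $\sum|c_r|\le C^N$. Set
$$\widehat F_{jj'}=c_0+\sum_{r=1}^Nc_r\,T(\underbrace{j,j',\dots,j,j'}_{2r\text{ indices}}).$$
On $\Omega$, this estimates $\tau(P(\bar S_j\bar S_{j'}))$ with expected error at most $C^Nt^{30N}/\sqrt d\le d^{-1/4}$.

The eigenvalues of $\bar S_j\bar S_{j'}$ lie in $[0,1]$, so this trace is within $\mathcal E_N$ of $F(\bar S_j,\bar S_{j'})$. By Lemma A1, the latter is within $6/t$ of $F(\Sigma_{k_j},\Sigma_{k_{j'}})$ on $\Omega$.

Let $\hat w_{jj'}$ be $\|X_j-X_{j'}\|^2-2\widehat F_{jj'}$, clipped to $[0,6]$, with $\hat w_{jj}=0$. By (1) and (8), on $\Omega$,
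$$|\hat w_{jj'}-W_2^2(\mu_{k_j},\mu_{k_{j'}})|\le C\alpha+\zeta_{jj'},\qquad0\le\zeta_{jj'}\le6,\quad\mathbb E[\mathbf 1_\Omega\zeta_{jj'}]\le Cd^{-1/4}.$$
Hence
$$\mathbb E\Big(J^{-2}\sum_{j,j'}|\hat w_{jj'}-W_2^2(\mu_{k_j},\mu_{k_{j'}})|^2\Big)^{1/2}\le C(\alpha+d^{-1/8}+1/t)\le C\alpha .$$
Replacing the weights $\hat a$ by $a$ costs at most $6\|\hat a-a\|_1^{1/2}$ in $GW_2$. By (8), this is at most $6/t$ in expectation.

So $\hat w$, with uniform weights, is at expected $GW_2$ distance at most $C\alpha$ from the weighted cost matrix of $\mu$. Build the same matrix for $\nu$, and output the $GW_2$ distance between the two matrices. The triangle inequality gives the upper bound.

**Lower bound.** Put $\ell=\lceil8/\alpha\rceil$, $N=2\ell$, $p=\lfloor d/9\rfloor$ and $q=d-p$. Also put $h=2N8^N$ and $p_1=p-Nh$. Uniformly in $\alpha$, we have $Nh=d^{o(1)}$.

By the Hahn–Banach theorem, there are probability measures $\sigma,\sigma'$ on $[0,1]$ with equal moments up to order $N$ and
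$$\int\sqrt x\,\mathrm d(\sigma-\sigma')=2\mathcal E_N.$$
List the quantiles of each measure at the levels $i/p_1$, for $1\le i\le p_1$. For a non-decreasing function $[0,1]\to[0,1]$, the sum over such a list exceeds $p_1$ times the integral by a number in $[0,1]$. So the first $N$ power sums of the two lists differ by a vector $v$ with $\|v\|_1\le N$.

Append $h$ copies of the Chebyshev roots to the first list. Append to the second list $h$ copies of the points given by Lemma A4(b) for $v/h$. The lists now have length $p$, and their power sums agree up to order $N$.

Apply $x\mapsto\eta+(1-\eta)x$ with $\eta=1/d$ to all entries. Let $A_1,A_1'$ be the resulting diagonal matrices, and let $A_2=A_2'=\mathrm{Id}_p$. Then the traces of all words of length at most $N$ agree, while
$$\mathrm{tr}A_1^{1/2}-\mathrm{tr}A_1'^{1/2}\ge2p_1\mathcal E_N-1-Nh-2\sqrt d\ge c\,\alpha d.$$

Use (2) with $p_0=0$ and equal weights. The squared distance between the two components of $\mu_A$ is
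$$w=(\mathrm{tr}A_1+p-2\,\mathrm{tr}A_1^{1/2})/d.$$
Define $w'$ likewise. Under any coupling, the two costs in $MGW_2$ have $L^2$ norms $w/\sqrt2$ and $w'/\sqrt2$. Hence $MGW_2(\mu_A,\mu_{A'})\ge|w-w'|/\sqrt2\ge c\alpha$.

For large $d$ we have $q\ge8p$, $q\ge8n$ and $144(n+\ell)/q\le d^{-\alpha/2}$. Proposition 3 applies with $\delta=0$ and $\xi\le d^{3-\alpha\ell/2}\le1/d$. Inequality (3) concludes the proof. ∎

### B.4 Proof of Theorem 4

**(i)** Put $p_0=1$, $p=\lfloor4d/5\rfloor$ and $q=d-p-1$. In (2), take equal weights and $\gamma_{1,2}=\mathrm N(\pm1,1/d)$. Thus $\Sigma_k=1\oplus A_k\oplus\mathrm{Id}_q$.

Draw $A_k=\frac34\mathrm{Id}+H_k$, where $H_1,H_2$ are symmetric, with independent entries on and above the diagonal, uniform on $[-c_1/\sqrt p,c_1/\sqrt p]$. Condition on $\|H_1\|,\|H_2\|\le1/4$. For a small universal $c_1$, the usual net bound shows that this event has probability at least $1/2$. Let $A'$ be an independent copy of $A$.

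*The two mixtures are rarely close.* Fix a small $\varepsilon>0$. Compare the volume of a Euclidean ball with that of the cube of entries. For any fixed $d\times d$ matrices $M_1,M_2$, this gives
$$\mathbb P\big(\|\Sigma_k-M_k\|_\tau\le5\varepsilon\text{ for }k=1,2\big)\le2(C\varepsilon)^{p(p+1)}.$$
The orthogonal group has an $\varepsilon$-net in operator norm of size at most $(C/\varepsilon)^{d^2/2}$. Indeed, the exponential maps the skew-symmetric matrices of norm at most $\pi$ onto the rotations, and is $1$-Lipschitz on them.

Suppose $MEW_2(\mu_A,\mu_{A'})<\varepsilon$. With equal weights, an optimal coupling of the components can be taken to be a permutation $\pi$. Lemma A1 then gives an orthogonal $O$ with $\|\Sigma_k-O\Sigma'_{\pi(k)}O^T\|_\tau\le3\varepsilon$ for $k=1,2$. Moving $O$ to the net raises this bound to at most $5\varepsilon$.

For large $d$ we have $p^2\ge0.6\,d^2$. For a small universal $\varepsilon$, a union bound yields
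$$\mathbb P\big(MEW_2(\mu_A,\mu_{A'})<\varepsilon\big)\le4(C/\varepsilon)^{d^2/2}(C\varepsilon)^{0.6d^2}\le e^{-d^2}.$$

*Their traces agree more often.* Put $\ell=\lfloor\frac12\log_2d\rfloor$ and $\delta=d^{-2\ell-1}$. There are fewer than $4^\ell\le d$ words of length less than $2\ell$ in $(\mathrm{Id}-A_1,\mathrm{Id}-A_2)$. Their traces lie in $[-d,d]$.

Divide this interval into pieces of length at most $\delta$. The vector of traces then lies in one of $\exp(O(d\log^2d))$ cells. By Cauchy–Schwarz, $A$ and $A'$ fall in the same cell with probability at least the inverse of this number. This exceeds $e^{-d^2}$.

So there are $A,A'$ in the same cell with $MEW_2(\mu_A,\mu_{A'})\ge\varepsilon$. By Lemma A2, $EW_2(\mu_A,\mu_{A'})\ge\varepsilon/2$ for large $d$.

Apply Proposition 3 with $\eta=1/2$ and $n\le cd$. For small $c$ and large $d$, its conditions on $q$ hold and $144(n+\ell)/q\le4^{-3}$. Since $4^\ell\ge d/4$,
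$$\xi\le2d^2(4/d)^3+\ell/d\longrightarrow0.$$
This proves the total variation claim. The testing bound follows by comparing $(\mu_A,U_\#\mu_A)$ with $(\mu_A,U_\#\mu_{A'})$. The risk bounds follow from (3).

**(ii)** Apply Proposition 2 with a large constant $t$, including the additional batch. For a candidate mixture in $\mathcal G_{K,d}$ with parameters $(a_l',m_l',\Sigma_l')$, consider the discrepancy
$$\min_\omega\ \mathbb E_{\omega\otimes\omega}\Big[\big|\hat e_{j_1j_2}-\|m'_{l_1}-m'_{l_2}\|^2\big|+\|\widehat S_{j_1}-\Sigma'_{l_1}\|_\tau\Big],$$
where $\omega$ couples the uniform law on the anchors with $a'$. By Proposition 2, (8) and (9), the true mixture has expected discrepancy at most $C/t$.

Let $\hat\mu$ minimize the discrepancy up to $1/t$. Choosing it from a countable dense set of parameters makes it measurable. Glue the couplings for $\mu$ and $\hat\mu$ along the anchors. Lemmas A1 and A3 give
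$$\mathbb E\,MEW_2(\mu,\hat\mu)\le C(K/t)^{1/4}+\sqrt{8K/d}.$$
Construct $\hat\nu$ in the same way, and output $MEW_2(\hat\mu,\hat\nu)$ or $EW_2(\hat\mu,\hat\nu)$. By the triangle inequality, the risk is at most $\varepsilon$ for $t=t(K,\varepsilon)$ and large $d$. ∎

### B.5 Proofs of Theorem 6 and Corollary 7

**(ii) implies (i).** Fix $\varepsilon>0$. Since $\Delta_\ell$ increases with $\ell$, property (ii) gives an $\ell$ such that $D\le\varepsilon/2$ whenever $d\ge\ell$ and $\Delta_\ell\le1/\ell$.

Apply Proposition 2 with $\alpha=1/(200\ell)$ and $t=d^\alpha$. Give the anchors uniform weights, the array $\hat e$, and the arrays $T$ clipped to $[-1,1]$. On $\Omega$, replacing the $\bar S_j$ by the $\Sigma_{k_j}$ changes the normalized trace of a word of length $r$ by at most $9rt^{-2}$.

Together with (8) and (9), this shows that the expected $\Delta_\ell$ distance from the anchor arrays to $\mu$ tends to $0$, uniformly in $\mu$. Choose $\hat\mu\in\mathcal G_{K,d}$ minimizing the distance to these arrays up to $1/d$, and choose $\hat\nu$ likewise. With probability tending to $1$ uniformly, both $D(\mu,\hat\mu)$ and $D(\nu,\hat\nu)$ are at most $\varepsilon/2$. Since $D\le\sqrt6L$, the estimator $D(\hat\mu,\hat\nu)$ proves (i).

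**A reduction.** Consider sequences $\mu,\mu'$ with $d\to\infty$ and $\Delta_\ell(\mu,\mu')\to0$ for all $\ell$. We drop the sequence index and pass to subsequences freely.

By a diagonal argument, one sequence of couplings works for all $\ell$. We may assume that it converges to some $\omega$. Every difference in Definition 5 tends to $0$ when all its index pairs lie in the support of $\omega$.

If $(k,l)$ and $(k,l')$ both lie in this support, then $\|m'_l-m'_{l'}\|\to0$. The words of length two also give $\|\Sigma'_l-\Sigma'_{l'}\|_\tau\to0$. The same holds with the two mixtures exchanged.

View the support as a bipartite graph. Keep one edge from each connected component, and give it the total mass of that component. By Lemma A1, this changes both mixtures by $o(1)$ in $MW_2$. We may therefore assume that $\mu$ and $\mu'$ have the same weights, still at most $K$ components, and
$$\|m_k-m_l\|^2-\|m'_k-m'_l\|^2\to0,\qquad\tau(\Sigma_{k_1}\cdots\Sigma_{k_r})-\tau(\Sigma'_{k_1}\cdots\Sigma'_{k_r})\to0 \tag{13}$$
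for all indices and all $r$.

**(i) implies (ii).** Suppose that (ii) fails. Then there are sequences satisfying (13) with $D(\mu,\mu')\ge\varepsilon>0$. Fix a small $\eta>0$, depending only on $\varepsilon$ and $L$. Given any $\alpha\in(0,1)$, choose $\ell\ge3/\alpha$ with $(1-\eta)^{2\ell}\le\eta/16$.

Consider the tuples $\eta\,\mathrm{Id}+(1-\eta)\Sigma_k$ and $\eta\,\mathrm{Id}+(1-\eta)\Sigma'_k$. By (13), the traces of their words of length less than $2\ell$ differ by $o(d)$. Lemma A4(a) extends them to tuples $A,A'$ of size $p=d+o(d)$, with spectra in $[\eta,1]$, for which these traces agree exactly. The same then holds for the words in $\mathrm{Id}-A_k$ and $\mathrm{Id}-A'_k$.

Put $p_0=K$, $q=\lceil\eta d\rceil$ and $\tilde d=K+p+q$. Let $(\tilde m_k)$ be a copy of $(m_k)$ in $\mathbb R^K$ with the same inner products, and let $\gamma_k=\delta_{\tilde m_k}$. Formula (2), in dimension $\tilde d$, defines $\mu_A,\mu_{A'}\in\mathcal G_{K,\tilde d}$.

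Embed $\mathbb R^d$ as the first $d$ coordinates of the block of size $p$. Comparing square roots of covariances shows that corresponding centered components of $\mu$ and $\mu_A$ are at $W_2$ distance at most $C\sqrt\eta+o(1)$. The same holds for $\mu'$ and $\mu_{A'}$. Lemma A3 and (13) give
$$MEW_2(\mu,\mu_A)+MEW_2(\mu',\mu_{A'})\le C\sqrt\eta+o(1).$$
Our choice of $\eta$ thus ensures $D(\mu_A,\mu_{A'})\ge\varepsilon/2$ for large $d$.

For $n=\lfloor\tilde d^{1-\alpha}\rfloor$ and large $d$, Proposition 3 applies with $\delta=0$ and $\xi=O(d^{2-\alpha\ell})\to0$. Hence $R(D;K,\tilde d,n)\ge\varepsilon/8$ along a sequence $\tilde d\to\infty$. Since $\alpha$ was arbitrary, (i) fails. ∎

**Proof of Corollary 7.** The proof that (ii) implies (i) works for any subclass of $\mathcal G_{K,d}$, provided $\hat\mu$ and $\hat\nu$ are chosen in that subclass. Since $EW_2\le MEW_2$, it suffices to check (ii) for $MEW_2$ and commuting covariances. The reduction above preserves commutativity, so we may assume (13).

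The covariances of each mixture have a joint empirical spectral measure on a fixed cube, with $d$ atoms of mass $1/d$. By (13), the differences of all moments of these two measures tend to $0$. By compactness, so does their $W_2$ distance.

An optimal matching of the atoms gives an orthogonal matrix $O$ between the two eigenbases, with $\|\Sigma_k-O\Sigma'_kO^T\|_\tau\to0$ for all $k$. Lemmas A1 and A3, applied to $\mu$ and $O_\#\mu'$, give $MEW_2(\mu,\mu')\to0$. ∎
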